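# On Müller's Invariance Principle for Glivenko-Cantelli Convergence

Claude

*Autonomous unpublished manuscript*

**0.** Let $D_n$ be the error of the empirical distribution function of $n$ independent uniformly distributed observations. Müller [11, Theorem 1] showed that the whole sequence $(D_n)$, suitably rescaled, converges in distribution to a Gaussian process with two parameters, now called the Kiefer or Kiefer-Müller process. His topology is strong enough to control all errors after the $n$-th observation at once. By a separate and much longer argument he obtained the bound $o(n^{-1/6+\varepsilon})$ for the Prokhorov distance [11, Theorem 2]. This note gives one short proof of both theorems, with $\frac14$ in place of $\frac16$. The application to boundary crossing in Section 3 of [11] is not discussed.

The idea fits into two formulas. Let $I$ run through the dyadic intervals, let $\Lambda_I$ be the tent function over $I$, and let the $B_I$ be independent Brownian motions. The limit process is

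$$\Delta(t)_s=\sum_I B_I(t|I|)\,\Lambda_I(s).$$

We read the observations off the same Brownian motions, in such a way that

$$kD_k(s)=\sum_I B_I(T_I(k))\,\Lambda_I(s),$$

where $T_I(k)$ is a sum of $k$ independent variables of mean $|I|$. The two series differ only in their clocks. The clocks differ by about $k^{1/2}$, so the coefficients differ by about $k^{1/4}$, and for each $s$ only $O(\log k)$ terms matter.

The usual proofs of the limit theorem combine the multivariate central limit theorem with tightness. The latter comes from a multiparameter criterion (Bickel and Wichura [1]), or from Donsker's theorem and a maximal inequality ([11]; [13, Theorem 2.12.1]), and large values of $t$ need a further estimate. Marckert's short proof [10] treats one sample size at a time and starts from the invariance principle for random walks. The proof below uses no central limit theorem, no tightness criterion and no result on empirical distribution functions. Its estimates come from Chebyshev's inequality and the reflection principle.

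The rate itself is not new. Brillinger [3] reached the exponent $\frac14$ for one sample size at a time. For the whole sequence $(kD_k)$, Kiefer [7] obtained the error $k^{1/3}(\log k)^{2/3}$, and Komlós, Major and Tusnády [8] the much smaller error $\log^2k$. Their theorem requires fine comparisons of discrete distributions with the normal one; see [4] for a full proof, and [9] for simplifications in the one-parameter case.

The closest earlier work is Kiefer's, to whom we owe the idea of embedding the sample by giving each of many Brownian coordinates its own stopping time. We carry this out along the dyadic splitting used in [8], that is, in the Lévy-Ciesielski series [5]. The passage from clocks to values is the familiar one for Skorokhod's embedding (cf. Strassen [12]), and the piles of cards below are a device known from Diaconis and Fulton [6]. We have not found this combination in the literature.

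**1.** Let $X_1,X_2,\dots$ be independent and uniformly distributed on $[0,1]$. Put $D_0=0$ and

$$D_k(s)=\frac1k\sum_{i=1}^k\big(1_{[X_i\le s]}-s\big)\qquad(k\ge1,\ 0\le s\le1),$$

define $D_t$ for real $t\ge0$ by linear interpolation, and set

$$\Delta_n(t)=\sqrt n\,t\,D_{nt}.$$

As in [11], the Skorokhod space $\mathscr D[0,1]$ carries a metric $\rho_{\mathscr D}$ for its usual topology with $\rho_{\mathscr D}(y,y')\le\|y-y'\|$, where $\|\cdot\|$ is the uniform norm. We write $\mathscr C_0$ for the space of continuous $x:[0,\infty)\to\mathscr D[0,1]$ with $x(0)=0$ and $\|x(t)\|=o(t)$ as $t\to\infty$. Its metric is

$$\rho(x,x')=\sup_{t\ge0}\frac{\rho_{\mathscr D}(x(t),x'(t))}{t\vee1}.$$

This space is separable, since $\mathscr D[0,1]$ is separable and each $x$ is the limit of the stopped paths $x(\cdot\wedge m)$. The supremum may be taken over rational $t$, and the Borel sets of $\mathscr D[0,1]$ are generated by the coordinates [2, Section 12]. Hence the Borel sets of $\mathscr C_0$ are generated by the maps $x\mapsto x(t)_s$. The symbol $\mathscr L$ stands for "distribution of".

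**Theorem 1.** *There is a process $\Delta$ with paths in $\mathscr C_0$ such that*

(i) *its increments in $t$ are independent;*

(ii) *$\Delta(t+h)-\Delta(t)$ is distributed as $\sqrt h$ times a Brownian bridge $(h>0)$.*

*These properties determine $\mathscr L(\Delta)$. The field $(t,s)\mapsto\Delta(t)_s$ is almost surely continuous, and it is centered Gaussian with*

$$E\,\Delta(t)_s\Delta(t')_{s'}=(t\wedge t')(s\wedge s'-ss').\tag{1}$$

*The process $t\mapsto t\Delta(1/t)$, taken to be $0$ at $t=0$, has the same distribution as $\Delta$. Finally, $\Delta_n\in\mathscr C_0$ almost surely, and $\mathscr L(\Delta_n)\to\mathscr L(\Delta)$ weakly on $\mathscr C_0$.*

**Corollary.** *Give the uniform topology to the space of continuous $x:[1,\infty)\to\mathscr D[0,1]$ with $\|x(t)\|\to0$ as $t\to\infty$. On this space $\mathscr L(t\mapsto\sqrt nD_{nt})$ converges weakly to $\mathscr L(t\mapsto\Delta(t)/t)=\mathscr L(t\mapsto\Delta(1/t))$.*

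*Proof (Theorem 1 and Corollary).* About a Brownian motion $B$ we need three textbook facts: the strong Markov property; that the exit time from $(-1,1)$ has mean $1$ and finite moments of all orders; and the consequence

$$P\Big[\max_{u\le v}|B(u)|>a\Big]\le2e^{-a^2/2v}\tag{2}$$

of the reflection principle. The letter $C$ denotes absolute constants.

The intervals $I=(l2^{-j},(l+1)2^{-j}]$, $0\le l<2^j$, are said to have level $j$ $(j=0,1,\dots)$. Let $h_I$ be $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Put $\Lambda_I(s)=|I|^{-1}\int_0^sh_I$. Then $0\le\Lambda_I\le\frac12$, and for given $s$ at most one $\Lambda_I(s)$ of each level is different from $0$.

The Haar expansion of $1_{[0,s]}$ is $s+\sum_I\Lambda_I(s)h_I$. Keeping only the levels below $J$ amounts to averaging $1_{[0,s]}$ over each interval of level $J$. Thus, for $0<x\le 1$,

$$1_{[x\le s]}-s=\sum_{|I|>2^{-J}}h_I(x)\Lambda_I(s)+r_J(x,s),\tag{3}$$

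where $|r_J|\le1$, and $r_J(x,s)=0$ unless $x$ and $s$ lie in the same interval of level $J$.

*First step: the limit process.* Take independent Brownian motions $B_I$ and define

$$\Delta(t)_s=\sum_IB_I(t|I|)\,\Lambda_I(s),\tag{4}$$

summing level by level. For $t\le N$ the terms of level $\ge J$ have absolute sum at most

$$R_J(N)=\sum_{j\ge J}\ \max_{|I|=2^{-j}}\ \max_{u\le N2^{-j}}|B_I(u)|.$$

By (2), $E\max_{u\le v}B(u)^4\le Cv^2$. Bounding the fourth power of the maximum over $I$ by the sum of the fourth powers, we get

$$E\,R_J(N)\le\sum_{j\ge J}\big(2^j\cdot CN^22^{-2j}\big)^{1/4}\le CN^{1/2}2^{-J/4}.\tag{5}$$

So, almost surely, (4) converges uniformly on compact sets and $\sum_m2^{-m}R_0(2^m)<\infty$. Hence $\Delta$ is jointly continuous, $\|\Delta(t)\|=o(t)$, and $\Delta\in\mathscr C_0$.

The field is centered Gaussian, and (1) follows from Parseval's identity $\sum_I|I|\Lambda_I(s)\Lambda_I(s')=s\wedge s'-ss'$. Formula (1) gives (i) and (ii). Conversely, (i), (ii) and $\Delta(0)=0$ fix all finite-dimensional distributions. The processes

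$$t\mapsto t\Delta(1/t)\qquad\text{and}\qquad \Delta^{(n)}:t\mapsto n^{-1/2}\Delta(nt)$$

also have paths in $\mathscr C_0$ and covariance (1), so they are distributed as $\Delta$.

*Second step: the observations.* The remaining assertions depend only on the distribution of $(X_i)$, so we may construct this sequence from the $B_I$.

Cut the path of $B_I$ into consecutive pieces, each ending when the path has first moved by $+1$ or $-1$ from the start of the piece. Write the sign and the duration of each piece on a card, and pile these cards at $I$ in their natural order, the first on top. By the strong Markov property, all cards of all piles are independent and identically distributed. The sign on a card is fair, and the duration is an exit time from $(-1,1)$.

For $i=1,2,\dots$ in turn, make the following descent. Start at $(0,1]$. At an interval $I$, remove the top card of its pile. Pass to the left half of $I$ if the sign is $+1$ and to the right half otherwise, and continue. The intervals visited shrink to a point, which we call $X_i$. Let $\eta_{ij}$ and $\tau_{ij}$ be the sign and the duration drawn at level $j$ in the $i$-th descent.

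The pairs $(\eta_{ij},\tau_{ij})$ are independent, each with the distribution of a card. Indeed, prescribe signs $e_{ij}$ and Borel sets $A_{ij}$ for $i\le k$, $j<J$. The prescribed signs determine the pile and the position of each of these $kJ$ draws, and no position occurs twice. Thus the event that $\eta_{ij}=e_{ij}$ and $\tau_{ij}\in A_{ij}$ for all these $i,j$ is a condition on each of $kJ$ fixed, distinct cards. Its probability is the required product.

In particular the binary digits $(1-\eta_{ij})/2$ of the $X_i$ are fair and independent, so the $X_i$ are independent and uniform. Almost surely no $X_i$ is a dyadic rational. Then, for $I$ of level $j$, the $i$-th descent visits $I$ exactly when $X_i\in I$, and in this case $h_I(X_i)=\eta_{ij}$. The first $k$ descents use up an initial segment of the pile at $I$, of total duration

$$T_I(k)=\sum_{i\le k}1_I(X_i)\,\tau_{ij}.$$

The signs in this segment add up to the displacement of $B_I$, that is, $\sum_{i\le k}h_I(X_i)=B_I(T_I(k))$. Summing (3) over the observations, we obtain

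$$kD_k(s)=\sum_{|I|>2^{-J}}B_I(T_I(k))\,\Lambda_I(s)+\sum_{i\le k}r_J(X_i,s).\tag{6}$$

The indicator $1_I(X_i)$ is determined by the $\eta_{ij'}$ with $j'<j$, so it is independent of $\tau_{ij}$. Therefore the summands of $T_I(k)$ are independent, have mean $|I|$, and have moments bounded by those of the exit time. For every even $p$ it follows that

$$E\big(T_I(k)-k|I|\big)^p\le C_p\,k^{p/2},\tag{7}$$

with $C_p$ depending only on $p$. To see this, center the summands and expand the power. A monomial in which some index occurs just once has mean $0$, and there are only $O(k^{p/2})$ others.

*Third step: comparison of* (4) *and* (6). Fix $0<\varepsilon<\frac18$.

**Lemma.** *As $N\to\infty$ through the powers of $2$,*

$$P\Big[\sup_{t\le N}\|tD_t-\Delta(t)\|>N^{1/4+2\varepsilon}\Big]=O(1/N).$$

*Proof.* Define $J$ by $2^J=N^6$. There are fewer than $N^7$ pairs $(k,I)$ with $1\le k\le N$ and $I$ of level below $J$. To each we attach the window

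$$W(k,I)=\big\{u\ge0:\ \big|u-k|I|\big|\le N^{1/2+\varepsilon}\big\}.$$

Each of the following statements fails with probability $O(1/N)$.

(a) *No interval of level $J$ contains two of $X_1,\dots,X_N$.* The probability of failure is at most $N^22^{-J}=N^{-4}$.

(b) *$R_J(N)\le1$.* By (5) it is at most $CN^{1/2}N^{-3/2}$.

(c) *For all pairs, $T_I(k)\in W(k,I)$.* By (7) it is at most $C_pN^{7-p\varepsilon}$, and we take $p\ge8/\varepsilon$.

(d) *For all pairs, the oscillation of $B_I$ on $W(k,I)$ is at most $N^{1/4+\varepsilon}$.* By (2), applied from the left end of the window with $v=2N^{1/2+\varepsilon}$ and $a=\frac12N^{1/4+\varepsilon}$, it is at most $2N^7\exp(-N^\varepsilon/16)$.

Suppose all four hold. Let $0<t\le N$ and $k=\lceil t\rceil$. For $I$ of level below $J$, both $T_I(k)$ and $t|I|$ lie in $W(k,I)$. So the coefficients of $\Lambda_I$ in (4) and (6) differ by at most $N^{1/4+\varepsilon}$. The last sum in (6) is at most $1$ in absolute value by (a), and so is the rest of the series (4) by (b). Hence

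$$\|kD_k-\Delta(t)\|\le\tfrac12JN^{1/4+\varepsilon}+2.$$

Interpolation costs at most $2$ more, because

$$tD_t-kD_k=(t-k)D_k+t(k-t)(D_{k-1}-D_k)$$

with $\|D_k\|\le1$ and $\|D_{k-1}-D_k\|\le1/k$. Since $J=6\log_2N$, the total is below $N^{1/4+2\varepsilon}$ for large $N$. This proves the lemma.

*Conclusion.* The lemma and the Borel-Cantelli lemma give $\|tD_t-\Delta(t)\|=o(t)$ almost surely, whence $\|D_t\|\to0$. As $\Delta_n$ is continuous in $t$ for the uniform norm and $\Delta_n(0)=0$, we have $\Delta_n\in\mathscr C_0$.

Now sum the bound of the lemma over all powers $N\ge n$ of $2$. Outside an event of probability $O(1/n)$ we may then use, for every $t\ge0$, the power $N$ with $n(t\vee1)\le N<2n(t\vee1)$. This gives

$$\|\Delta_n(t)-\Delta^{(n)}(t)\|=n^{-1/2}\|ntD_{nt}-\Delta(nt)\|\le n^{-1/2}\big(2n(t\vee1)\big)^{1/4+2\varepsilon}.$$

Consequently

$$P\Big[\sup_{t\ge0}\frac{\|\Delta_n(t)-\Delta^{(n)}(t)\|}{t\vee1}>2n^{-1/4+2\varepsilon}\Big]=O(1/n).\tag{8}$$

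In particular $\rho(\Delta_n,\Delta^{(n)})\to0$ in probability. Every $\Delta^{(n)}$ has the distribution of $\Delta$, so $\mathscr L(\Delta_n)\to\mathscr L(\Delta)$, and Theorem 1 is proved. Since $\sqrt nD_{nt}=\Delta_n(t)/t$, the part $t\ge1$ of (8) gives the convergence in the Corollary in the same way. The two forms of the limit agree by the inversion formula. ∎

**2.** The speed of convergence requires no further estimate. For distributions $Q,Q'$ on $\mathscr C_0$, the Prokhorov distance $L(Q,Q')$ is the infimum of the $\delta>0$ such that

$$Q(A)<Q'(A^\delta)+\delta\quad\text{and}\quad Q'(A)<Q(A^\delta)+\delta$$

for all closed $A$. Here $A^\delta$ is the open $\delta$-neighborhood of $A$ with respect to $\rho$.

**Theorem 2.** *For every $\varepsilon>0$,*

$$L(\mathscr L(\Delta_n),\mathscr L(\Delta))=o(n^{-1/4+\varepsilon}).$$

*Proof.* Let $0<\varepsilon<\frac18$ and $\delta=3n^{-1/4+2\varepsilon}$. By (8), $P[\rho(\Delta_n,\Delta^{(n)})\ge\delta]<\delta$ for large $n$. For closed $A$ it follows that

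$$P[\Delta_n\in A]<P[\Delta^{(n)}\in A^\delta]+\delta,$$

and likewise with the two processes interchanged. Thus $L(\mathscr L(\Delta_n),\mathscr L(\Delta))\le3n^{-1/4+2\varepsilon}$ for large $n$. As $\varepsilon$ may be taken arbitrarily small, the theorem follows. ∎
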